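# A Simple Analysis of Dynamic Learned Indexing under Arbitrary Distribution Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeighami and Shahabi (2024) showed that, for data from a distribution learnable class, a learned index supports queries and insertions with $O(\log\log n)$ model calls, plus a retraining cost and a penalty for distribution shift. We give a simpler proof of a stronger statement. Our index is an ordinary B-tree in which every internal node has a learned shortcut to descendants some levels below it. One union bound shows that all shortcuts are accurate, and the rest of the proof is deterministic counting. The only external probabilistic tool is Hoeffding's inequality. The argument never compares the distributions of old and new data, so the penalty for distribution shift disappears. The retraining term improves by a factor of $\log^2\log n$, and the space bound is unchanged.

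## 1 Introduction

A learned index uses a model to guess where a key is stored and corrects the guess by local search (Kraska et al., 2018). Insertions make such an index hard to analyze. They move the positions that the model was trained to predict, and new keys need not follow the distribution of old ones.

The main theorem of Zeighami and Shahabi (2024, Theorem 4.1) gives guarantees in this setting. Its proof builds a tree of models whose subtrees are rebuilt as they grow. A model stays in use while the children of its node split, and the extra children are kept in auxiliary search trees. The analysis must therefore bound the expected correction time, the expected size of the auxiliary trees under distribution shift, and the cost of nested rebuilding. The first two bounds rest on a Dvoretzky–Kiefer–Wolfowitz (DKW) inequality for non-identically distributed variables.

In this paper, we avoid most of this work by retraining a model *whenever the set of nodes it chooses among changes*. This is affordable because each model is trained on a small random sample. A model then has to describe only the keys that were present when it was trained. We need no auxiliary trees, no subtree rebuilding, no total variation estimates and no DKW inequality.

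### 1.1 Summary of Results

Table 1 compares the bounds. The $n$ keys are independent, and their distributions are within total variation distance $\delta$ of each other. The costs of evaluating a model, storing it and training it (per point) are $\mathcal T_n$, $\mathcal S_n$ and $\mathcal B_n$.

| | Query | Insertion |
|---|---|---|
| Zeighami and Shahabi (2024) | $\mathcal T_n\log\log n+\log(\delta\sqrt n)$ | $\mathcal T_n\log\log n+\log(\delta\sqrt n)+\mathcal B_n\log^2\log n$ |
| Theorem 4.1 below | $\mathcal T_n\log\log n$ | $\mathcal T_n\log\log n+\mathcal B_n$ |

*Table 1: Asymptotic expected time, amortized for insertions. Both results have the same space bound.*

Section 3 describes the index and Section 4 states the results. Related work is in Appendix A and complete proofs are in Appendix B.

## 2 Preliminaries

### 2.1 Problem Setting

**Setup.** Keys $X_1,\dots,X_n\in[0,1]$, with $n\ge4$, arrive one at a time. They are independent, and $X_i$ has a distribution $\chi_i$ from a class $\mathfrak X$. Keys may repeat. We write $TV(\chi)=\max_{i,j}\|\chi_i-\chi_j\|_{TV}$. Logarithms are in base 2.

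**Operations and Costs.** A query $q\in[0,1]$ asks for the last stored key that is at most $q$. This settles exact match queries. The keys are kept in a sorted linked list, so it also settles range queries, apart from the time to report the output. Query time is the maximum over all $q$, taken *inside* the expectation. Insertion time is amortized over the $n$ insertions. Space is counted in bits and excludes the keys themselves, and a pointer takes $O(\log n)$ bits.

### 2.2 Distribution Learnability

For a multiset $Y$, let $r_Y(q)$ be the number of its elements smaller than $q$. The *closure* $\bar{\mathfrak X}$ consists of the members of $\mathfrak X$ conditioned on intervals of positive probability and rescaled to $[0,1]$. Our only hypothesis on $\mathfrak X$ is Definition 3.2 of Zeighami and Shahabi (2024), applied to the closure as in their theorem.

**Definition 2.1.** $\bar{\mathfrak X}$ is *distribution learnable* if there are constants $\varkappa_1,\varkappa_2>0$ and an algorithm $\mathcal A$ with the following property. Given a multiset $Y$ of $m$ independent points, each drawn from some member of $\bar{\mathfrak X}$, it returns a model $\hat f$ with

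$$\mathbb P\big(\|\hat f-\mathbb E\,r_Y\|_\infty\ge\lambda\sqrt m\big)\le\varkappa_1e^{-\varkappa_2(\lambda-1)^2}\qquad\text{for all }\lambda\ge1. \tag{1}$$

Training takes time $m\mathcal B_m$. The model takes space $\mathcal S_m$ and is evaluated in time $\mathcal T_m\ge1$.

As in the original proof, the parameters are those of the closure, and a parameter with subscript $x$ bounds the cost for all training sets of size at most $x$. If the training cost per point decreases with size, $\mathcal B_n$ is thus a constant, which the other terms of our bounds absorb.

## 3 Analysis through Learned Shortcuts

### 3.1 The Tree

We store the keys in sorted order at the leaves of a B-tree, one key per leaf, breaking ties by arrival time. The first leaf holds a dummy key $X_0=0$, which is never reported. Each internal node has between 256 and 512 children, except that the root may have as few as 2. Each node points to its parent and to its first leaf.

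Leaves have height 0. A node of height $h$ has at most $512^h$ leaves below it, and at least $256^h$ unless it is the root. Hence the tree has height $O(\log n)$, and the final number of nodes of height $h$ is

$$N_h=O(n/256^h). \tag{2}$$

The *targets* of a node of height $h\ge1$ are its descendants of height $h'=\lfloor15h/16\rfloor$. There are at most $512^{h-h'}=O(2^h)$ targets, and the number of keys in each is at least

$$256^{h'}\ge2^{h/2-8}\cdot128^h. \tag{3}$$

### 3.2 The Shortcuts

Every internal node $v$, of height $h$, has a *shortcut* for choosing among its targets. It is built in three steps.

1. **List.** Let $z_1<\dots<z_d$ be the distinct values among the first keys of the targets. We call them *separators*. Each points to the last target that starts with it. Let $I$ be the open interval $(z_1,z_d)$. Every stored key in $I$ lies below $v$.

2. **Sample.** Make $16^h$ independent walks down from $v$. Each step picks a child number uniformly from $\{1,\dots,512\}$, and the walk is abandoned if that child does not exist. A walk thus reaches each leaf below $v$ with probability exactly $512^{-h}$. Among the distinct leaves reached, keep those with keys in $I$, and sort their keys as $Y=\{y_1\le\dots\le y_m\}$. Put $y_0=z_1$. With each $y_\ell$, store the position of the last separator that is at most $y_\ell$.

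3. **Train.** Run $\mathcal A$ on $Y$, rescaling $I$ to $[0,1]$, to obtain a model $\hat f$ on $I$. If $m=0$, take $\hat f=0$.

The shortcut's *guess* for $q\in I$ is $g(q)=y_\ell$, where $\ell$ is the integer in $\{0,\dots,m\}$ nearest to $\hat f(q)$.

The constants come from the following estimate. About one key in $32^h$ is sampled, and the model errs by at most about $4^h$ sample positions. So the guess should be off by at most about $128^h$ keys, which by (3) is much less than one target when $h$ is large. Our only lemma makes this precise. From now on, let $\lambda=\lceil\log n\rceil$.

**Lemma 3.1.** *Call a shortcut of height $h$ accurate if, for every $q\in I$, fewer than $4\lambda^3128^h$ of the keys present when it was built lie strictly between $q$ and $g(q)$. If $\bar{\mathfrak X}$ is distribution learnable, then with probability $1-O(1/n)$ all shortcuts built during the $n$ insertions are accurate.*

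## 4 Results

A query follows shortcuts from the root to a leaf. An insertion updates the B-tree as usual and rebuilds the shortcut of every node whose list of targets has changed.

**Theorem 4.1.** *Suppose the keys are drawn independently from arbitrary members of $\mathfrak X$, and $\bar{\mathfrak X}$ is distribution learnable. The index always answers correctly, and it has*

- *expected query time $O(\mathcal T_n\log\log n)$;*
- *expected amortized insertion time $O(\mathcal T_n\log\log n+\mathcal B_n)$;*
- *space $O\big(n\log n+\sum_{i=0}^{\log\log n}n^{1-2^{-i}}\mathcal S_{n^{2^{-i}}}\big)$.*

The expectations are over the data and the random choices of the index, which does not need to know $n$ or $\delta$. The proof also shows that, with probability $1-O(1/n)$, the query bound holds for all queries at all times simultaneously.

The original theorem follows. We read its term $\log(\delta\sqrt n)$ as zero when $\delta\sqrt n\le1$, as its case $\delta=0$ requires.

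**Corollary 4.2** (Zeighami and Shahabi, 2024, Theorem 4.1). *Suppose in addition that $TV(\chi)\le\delta$. There is a learned index with the space bound above and the expected times in the first row of Table 1. It can be chosen to use no randomness beyond any that $\mathcal A$ uses.*

The absence of $\delta$ from Theorem 4.1 does not mean that the models predict future data. Definition 2.1 already allows the training points to have different distributions. It therefore lets a model describe whatever mixture has arrived so far, and a shortcut needs nothing more.

## 5 Conclusion and Future Work

The guarantees for dynamic learned indexing follow from one accuracy lemma and elementary counting in a B-tree, and they hold under any distribution shift. We chose the constants to keep the calculations short and make no claim about practical speed. The proof relies on independence of the keys and treats insertions only. Dependent keys and deletions are natural next questions.

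## Appendix A. Related Work

The closest work is Zeighami and Shahabi (2024), which supplies the setting, the notion of learnability and the theorem. We know of no other proof of that theorem. For static data, Zeighami and Shahabi (2023) and Croquevielle et al. (2025) obtain sublogarithmic expected query times under assumptions on the density. Croquevielle et al. (2026) prove lower bounds, and Gæde et al. (2025) maintain piecewise linear indexes with worst-case guarantees.

Our ingredients have earlier sources. The main structural idea is that of exponential search trees (Andersson, 1996; Andersson and Thorup, 2007): reduce the problem size polynomially at each step, using a small static structure that is rebuilt when its separators change. Their reduction assumes a static structure for arbitrary key sets, which Definition 2.1 does not provide, and we do not invoke it. Training on a small random sample appears in learned sorting (Kristo et al., 2020; Zeighami and Shahabi, 2024, Theorem 4.5). Sampling a B-tree by walks with rejection is due to Olken and Rotem (1989). A union bound over all regions defined by a few data points is standard in randomized geometry (Clarkson, 1987). Our contribution is to combine these so that the learner's guarantee applies and distribution shift drops out.

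Finally, doubly logarithmic search on random dynamic data goes back to Mehlhorn and Tsakalidis (1993), and Čunát (2015) gives a simpler structure for that setting. Both assume a single smooth distribution.

## Appendix B. Proofs

We use two standard facts.

- **Hoeffding's inequality** (Hoeffding, 1963). A sum of at most $m$ independent indicators exceeds its mean by $\lambda\sqrt m$ or more with probability at most $e^{-2\lambda^2}$. The same holds for deviations below the mean.
- **Exponential search** (Bentley and Yao, 1976). Started $e$ positions from the answer in a sorted array, it finds the answer in time $O(\log(2+e))$.

### B.1 Proof of Lemma 3.1

**Labels.** Shortcuts with empty $I$ are trivially accurate. Label every other shortcut by $(t,h,i,j)$, where it is built at the $t$-th insertion, its height is $h$, and its first and last targets start with the leaves of $X_i$ and $X_j$. There are $O(n^4)$ possible labels, and each is used at most once.

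For each possible label, *whether or not the index uses it*, consider the following experiment. Put

$$I=(X_i,X_j),\qquad K=\{k\le t: X_k\in I\}.$$

If $|K|>512^h$, stop and declare success. Otherwise make $16^h$ independent draws. Each draw returns each element of $K$ with probability $512^{-h}$, and returns nothing with the remaining probability. Let $J$ be the set of indices returned, and train $\hat f$ on $Y=\{X_k:k\in J\}$ as in Section 3.2. The experiment *succeeds* if

- **(a)** in the sorted list of the keys indexed by $K$, every run of $\lambda^232^h$ consecutive keys contains a sampled one; and
- **(b)** $|\hat f(q)-r_Y(q)|\le2\lambda4^h+1$ for all $q\in I$.

The B-tree, and hence the set of labels used, depends on the data alone. Given the data, the sample and model of a shortcut have the same distribution as in the experiment for its label. So the probability that some shortcut violates (a) or (b) is at most the sum of the failure probabilities of all the experiments. We now fix a label.

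**Probability of (a).** Given the data, all draws miss a particular run with probability $(1-\lambda^216^{-h})^{16^h}\le e^{-\lambda^2}$. There are at most $n$ runs.

**Probability of (b).** Condition on $X_i$, $X_j$, $K$ and $J$. Once $X_i$ and $X_j$ are fixed, specifying $K$ constrains each other key separately, to lie inside or outside $I$. The set $J$ depends on the data only through $K$. Therefore the keys $X_k$, $k\in J$, are independent, and $X_k$ has distribution $\chi_k$ conditioned on $I$. After rescaling, these distributions belong to $\bar{\mathfrak X}$.

Let $m=|J|\le16^h$. We may assume $m\ge1$, since otherwise (b) is trivial. Let $\bar r$ be the conditional expectation of $r_Y$. By (1),

$$\|\hat f-\bar r\|_\infty\le\lambda\sqrt m$$

except with probability $\varkappa_1e^{-\varkappa_2(\lambda-1)^2}$.

Next we compare $\bar r$ with $r_Y$. The function $\bar r$ is nondecreasing with values in $[0,m]$, and $r_Y$ rises from $0$ to $m$ by jumps at the sample points. So $\|r_Y-\bar r\|_\infty$ is at most the largest of the $2m$ numbers

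$$r_Y(X_k^+)-\bar r(X_k^+),\qquad \bar r(X_k)-r_Y(X_k)\qquad(k\in J),$$

where $+$ denotes the limit from the right. Given $X_k$, each number is a deviation of a sum of $m-1$ independent indicators from its mean, plus a term of at most 1 from $X_k$ itself. By Hoeffding's inequality, $\|r_Y-\bar r\|_\infty\le\lambda\sqrt m+1$ except with probability $2ne^{-2\lambda^2}$. Since $\sqrt m\le4^h$, the two estimates give (b).

Summing over labels, all shortcuts satisfy (a) and (b) except with probability

$$O(n^4)\left(ne^{-\lambda^2}+\varkappa_1e^{-\varkappa_2(\lambda-1)^2}+2ne^{-2\lambda^2}\right)=O(1/n).$$

**Accuracy.** Suppose (a) and (b) hold. Let $q\in I$ and $g(q)=y_\ell$. At most $|\ell-r_Y(q)|$ sampled keys lie strictly between $q$ and $y_\ell$. By (b) and rounding,

$$|\ell-r_Y(q)|\le2\lambda4^h+\tfrac32<4\lambda4^h.$$

By (a), the keys strictly between $q$ and $y_\ell$ therefore cannot contain $4\lambda4^h$ disjoint runs. Their number is less than $4\lambda4^h\cdot\lambda^232^h=4\lambda^3128^h$. ∎

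*Remark.* Whether intervals are open or closed matters only for distributions with atoms. If the closure is defined using closed intervals only, take $I=[z_2,z_{d-1}]$ and $y_0=z_2$, and use no model when $d\le3$. Let $i,j$ index the two leaves that supply these endpoints, and omit those leaves from $K$ and from the sample. The proof is otherwise unchanged, and queries outside $I$ are still resolved by $O(1)$ comparisons.

### B.2 Proof of Theorem 4.1

#### B.2.1 Index Operations

**Query.** Start at the root. At each internal node, find the last separator that is at most $q$ and move to the target it points to. If $q\notin I$, this separator is $z_1$ or $z_d$. If $q\in I$, find it by exponential search from the position stored with $g(q)$. The desired leaf always lies in the subtree of the current node, so the answer is correct whatever the models predict.

**Insertion.** Query the new key, and add its leaf immediately after the leaf found, as a sibling and in the linked list. While some node has 513 children, split it into nodes with 256 and 257 children. Add a new root whenever the old root gains a sibling. Then build a shortcut for each internal node that is new or whose list of targets has changed. No insertion changes the first leaf of an existing node, so all other shortcuts still have the correct separators.

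#### B.2.2 Query Time

Each move multiplies the height by at most $15/16$. A query therefore visits $O(\log\log n)$ nodes and spends $O(\mathcal T_n\log\log n)$ time on model calls.

A node of height $h$ has at most $512^{h-h'}$ separators, so its exponential search always takes time $O(h-h')$. These costs telescope: *all exponential searches from height $h$ down take total time $O(h)$*. In particular, no query takes more than $O(\mathcal T_n\log\log n+\log n)$ time.

Now suppose all shortcuts are accurate, and put $h_0=20+6\log\lambda$. The searches below height $h_0$ take total time $O(h_0)=O(\log\log n)$. At a height $h\ge h_0$, (3) shows that every target held at least $4\lambda^3128^h$ keys when the shortcut was built. The target that $z_k$ points to has all its keys in $[z_k,z_{k+1}]$. By accuracy, $z_k$ and $z_{k+1}$ cannot both lie strictly between $q$ and $g(q)$. The search therefore starts within two positions of its answer and takes $O(1)$ time.

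By Lemma 3.1, with probability $1-O(1/n)$ every query at every time takes $O(\mathcal T_n\log\log n)$ time. The remaining event adds only $O((\log n)/n)$ to the expectation.

#### B.2.3 Insertion Time

The query bound holds for all $q$ simultaneously, so it covers the query that begins an insertion. It remains to count the cost of building shortcuts, which dominates the cost of splitting.

Building a shortcut of height $h$ takes time $O(16^h(h+\mathcal B_n))$ for listing, sampling, sorting and training. An insertion builds shortcuts of height $h$ only if it creates a node of height $h'$. It then builds at most two: for the ancestor of the new leaf at height $h$, and for the other half of that ancestor if it has just split. The affected heights are consecutive from 1, so following parent pointers finds these nodes in $O(1)$ time each.

Nodes are never deleted. By (2) and (3), at most $2N_{h'}=O(n/128^h)$ shortcuts of height $h$ are ever built. Their total cost over all heights is

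$$O\Big(\sum_{h\ge1}\frac{n}{128^h}\,16^h\,(h+\mathcal B_n)\Big)=O\big(n(1+\mathcal B_n)\big). \tag{4}$$

Dividing by $n$ and adding the query time gives the claimed bound.

#### B.2.4 Space Overhead

Apart from its model, a node of height $h$ stores $O(16^h)$ pointers and positions. By (2), these take $O(n\log n)$ bits in total.

For the models, write $n_i=n^{2^{-i}}$. Assign each height $h\ge1$ to the least $i\ge0$ with $n_i\le256^h$. Either $i=0$ or, by minimality, $n_i>16^h$. In both cases $i\le\log\log n$, and a model of height $h$ is trained on at most $\min\{n,16^h\}\le n_i$ points. By (2), the heights assigned to $i$ contain $O(n/n_i)$ nodes in total. Their models therefore take $O(n^{1-2^{-i}}\mathcal S_{n_i})$ space. Summing over $i$ completes the proof. ∎

### B.3 Proof of Corollary 4.2

The bounds of Theorem 4.1 are at most those claimed, so it remains only to remove the random walks' coin flips. Building a shortcut of height $h$ uses $9h\cdot16^h$ random bits. By the sum in (4), a string of $O(n)$ bits suffices for every execution. For the given $\chi_1,\dots,\chi_n$, averaging yields one fixed string for which the conclusion of Lemma 3.1 fails with probability $O(1/n)$. Store this string in the index, within the space bound. The proof of Theorem 4.1 uses probability only through that lemma, so it applies unchanged. ∎
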